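# Scalability of Robust Distributed Kalman Filtering with Event-Triggered Communication: The Critical Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the error of the robust event-triggered distributed Kalman filter of Ghion and Zorzi stays bounded as the network grows. For a stable, invertible state matrix whose spectral radius is attained by a real eigenvalue, we determine the critical Kullback-Leibler tolerance. Below it, if silent neighbors are discounted only slightly, the mean-square error is at most logarithmic in the maximum in-degree. This holds on every network built from finitely many sensor types, and under every model in the ambiguity set. Above it, for any transmission parameters, there are sensor types, a prior and strongly connected networks of bounded in-degree on which the error under the nominal model is exponential in the number of nodes. For planar or time-reversible models, the critical tolerance depends only on the product of the two largest eigenvalue moduli. For stable models and a small discount, capping the risk sensitivity parameter restores scalability at every tolerance.

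**Index Terms.** Distributed robust Kalman filtering, sensor networks, event-triggered communication, model uncertainty, scalability.

## I. Introduction

One attraction of distributed filtering is that a network can be extended without redesigning the algorithm. Consensus on information [1] needs only collective observability and strong connectivity, and its steady state is described in [2]. An event-triggered version with the same stability guarantee was given in [3].

Model uncertainty can be handled by the robust Kalman filter of [4]. It inflates the prediction covariance by an amount fixed by a Kullback-Leibler tolerance $b$. A distributed version was analyzed in [5] under local observability. Ghion and Zorzi [6] combined the robust prediction with the scheme of [3], and required only collective observability. They proved that, on a fixed network and for small $b$, the error is mean-square bounded under the least favorable model.

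In their algorithm a node also inflates directions about which it learns only through distant nodes. This raises a question that a fixed-network analysis cannot answer: *for which tolerances is the error bounded independently of the size of the network?* The question is most pointed for a stable state, since the zero estimator then has bounded error on any network. To the best of our knowledge it has not been studied, and the bound in [6] depends on the network through several constants.

Let $\bar\lambda>1$ solve $\bar\lambda-1-\log\bar\lambda=2b$. This is the largest possible one-step inflation, and it appears in the appendix of [6]. Suppose that the state matrix $A$ is stable and invertible, with a real dominant eigenvalue. We show that the transition occurs at
$$\bar\lambda\,\rho(A)\min\{\rho(A),\chi\}=1,$$
where $\chi$ is a constant of the remaining dynamics, defined in (6). Boundedness below the threshold is proved for a small discount $\delta$ on silent neighbors. Exponential growth above it is proved for all transmission parameters, with suitable sensors, prior and networks.

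For planar or time-reversible models the threshold is $\bar\lambda|\lambda_1\lambda_2|=1$, where $\lambda_1,\lambda_2$ are the two leading eigenvalues. The covariance *reported* by the filter can already explode when $\bar\lambda|\lambda_1|^2>1$. Hence a proof based on a uniform lower bound for the information matrices, as in [1], [3], [6], cannot reach the threshold.

The mechanism is as follows. Far from the sensors that see the dominant mode, nearly all of the tolerance is spent on that mode. The information about it then decays faster than its coupling with the other modes. The ratio of the two is a filter gain, and it grows from hop to hop. This resembles estimator windup under exponential forgetting [7] and string instability [8]. Our upper bound uses the weighted error norm of [1], [3], with a maximum over nodes in the spirit of [9].

The paper is organized as follows. Section II states the problem and Section III defines the critical tolerance. Sections IV and V treat the two sides of the threshold. Section VI gives a scalable modification, Section VII studies a tracking example, and Section VIII concludes.

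*Notation.* $\rho(\cdot)$ is the spectral radius, $\|x\|_\Omega^2=x^\top\Omega x$, and $\iota$ is the first canonical vector. Symmetric matrices are ordered by positive semidefiniteness. The symbols $c,C$ denote positive constants that may change from line to line. They never depend on the network, the time or the realization.

## II. Problem formulation

Consider a digraph with $N$ nodes. Node $i$ has in-neighbor set $\mathcal N_i$, and $\Delta=\max_i|\mathcal N_i|$. The nominal model is
$$x_{t+1}=Ax_t+Bw_t,\qquad y_t^i=C^ix_t+D^iv_t^i,$$
with $x_t\in\mathbb R^n$, square invertible $B$ and $D^i$, and independent normalized Gaussian white noises. Put $Q=BB^\top$, $R^i=D^i(D^i)^\top$ and $S^i=(C^i)^\top(R^i)^{-1}C^i$. At a node without a sensor, $S^i=0$. We call $(C^i,D^i)$ the *type* of node $i$. All nodes share the prior $x_0\sim\mathrm N(x_{0|-1},\Psi_0^{-1})$.

Let $\mathcal F_t$ be generated by $x_0$ and the noises before time $t$. Let $\mathsf D_t$ be the Kullback-Leibler divergence of the conditional law of $(w_t,v_t)$ given $\mathcal F_t$ from $\mathrm N(0,I)$, where $v_t$ stacks all the $v_t^i$. A model is *admissible* if $x_0$ has the prior law and $\mathbb E[\mathsf D_t]\le b$ for all $t$. This class contains the nominal model and the models that satisfy the ambiguity constraint of [6].

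The robust prediction of an information matrix $\Omega>0$ is
$$\mathcal P(\Omega)=\Omega^+-\theta I,\qquad \Omega^+=(A\Omega^{-1}A^\top+Q)^{-1}.$$
Let $p_1\ge\dots\ge p_n$ be the eigenvalues of $(\Omega^+)^{-1}$, and let $\mu_k=(1-\theta p_k)^{-1}$. The risk sensitivity parameter $\theta\in(0,1/p_1)$ solves
$$\sum_{k=1}^n(\mu_k-1-\log\mu_k)=2b.\tag{1}$$
Hence $\mu_1\le\bar\lambda$, and $\mu_1$ is bounded away from $1$ by a constant depending on $b$ and $n$. In particular,
$$\Omega^+/\bar\lambda\le\mathcal P(\Omega)\le\Omega^+\le Q^{-1}.\tag{2}$$

We study Algorithm 1 of [6], with parameters $\alpha,\beta,\delta\ge0$. Node $i$ holds two *predicted* pairs. The first is its own pair $(x^i_{t|t-1},\Psi^i_t)$. The second, $(\bar x^i_t,\bar\Psi^i_t)$, is also known to its out-neighbors. Both start from the prior.

**Correction.** Set $\Omega^i_t=\Psi^i_t+S^i$ and $\Omega^i_tx^i_{t|t}=\Psi^i_tx^i_{t|t-1}+(C^i)^\top(R^i)^{-1}y^i_t$.

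**Information exchange.** Node $i$ is silent if $t>0$, $\|x^i_{t|t}-\bar x^i_t\|^2_{\Omega^i_t}\le\alpha$ and $\Omega_t^i/(1+\beta)\le\bar\Psi^i_t\le(1+\delta)\Omega^i_t$. In that case $(\breve x^i_t,\breve\Omega^i_t)=(\bar x^i_t,\bar\Psi^i_t)$ and $\tilde\Omega^i_t=\bar\Psi^i_t/(1+\delta)$. Otherwise it transmits, $\breve x^i_t=x^i_{t|t}$ and $\breve\Omega^i_t=\tilde\Omega^i_t=\Omega^i_t$.

**Information fusion.** With $\pi_i=1/(1+|\mathcal N_i|)$,
$$\Omega^{i,F}_t=\pi_i\Big(\Omega^i_t+\sum_{j\in\mathcal N_i}\tilde\Omega^j_t\Big),\qquad \Omega^{i,F}_tx^{i,F}_t=\pi_i\Big(\Omega^i_tx^i_{t|t}+\sum_{j\in\mathcal N_i}\tilde\Omega^j_t\breve x^j_t\Big).$$

**Prediction.** The new pairs are $(Ax_t^{i,F},\mathcal P(\Omega_t^{i,F}))$ and $(A\breve x^i_t,\mathcal P(\breve\Omega^i_t))$, respectively.

We call $\Omega_t^{i,F}$ and $\breve\Omega_t^i$ the *inputs* of the prediction step. With $\kappa=(1+\beta)(1+\delta)$, the transmission rule gives
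$$\Omega^i_t/\kappa\le\tilde\Omega^i_t\le\Omega^i_t,\qquad\breve\Omega^i_t\ge\Omega^i_t/\kappa.\tag{3}$$

Let $e^i_t=x_t-x^i_{t|t}$. We say that the filter is **scalable** if, for every prior and every finite family of types, there is $C$ such that
$$\mathbb E[\|e^i_t\|^2]\le C\log(2+\Delta)\tag{4}$$
for all networks built from these types, all admissible models, and all $i$ and $t$. The problem is to decide when this holds. We use the following assumptions.

- **A1.** $A$ is invertible.
- **A2.** $\rho(A)<1$.
- **A3.** $A$ has a real eigenvalue $a$ with $|a|=\rho(A)$.

## III. The critical tolerance

Assume **A1** and **A3**. After whitening the process noise and applying an orthogonal transformation, we have $Q=I$ and
$$A=\begin{bmatrix}a&*\\0&F\end{bmatrix}.\tag{5}$$
This changes error norms by bounded factors. It also replaces $\theta I$ by $\theta G$ for a fixed $G>0$, so that the $p_k$ become the eigenvalues of $G^{1/2}(\Omega^+)^{-1}G^{1/2}$. We partition vectors as $e=(e_1,e_z)$ and information matrices as
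$$\Omega=\begin{bmatrix}\omega&\xi^\top\\\xi&X\end{bmatrix},\qquad\sigma=\omega-\xi^\top X^{-1}\xi.$$
The Schur complement $\sigma$ is concave, nondecreasing and positively homogeneous in $\Omega$.

Let $J=\mathrm{diag}(0,I_{n-1})$. The inequality $\Omega\ge\underline mJ$ is equivalent to $(\Omega^{-1})_{zz}\le I/\underline m$. By (2), all matrices generated by the algorithm are at most $\overline mI$, where $\overline m$ depends only on the prior and the types.

Under **A2**, let $\Sigma=F\Sigma F^\top+I$ and $\Gamma=\Sigma^{-1}+F^\top F$. Define
$$\chi=\sup\Big\{\prod_{k=1}^p|u_{k+1}^\top Fu_k|^{1/p}\;:\;p\ge1,\ u_k^\top\Gamma u_k=1,\ u_{p+1}=u_1\Big\}.\tag{6}$$
The **critical tolerance** is
$$b^*=\tfrac12\big(\varkappa^{-1}-1+\log\varkappa\big),\qquad\varkappa=|a|\min\{|a|,\chi\}.$$
Thus $b<b^*$ if and only if $\bar\lambda\varkappa<1$. For $n=1$ we set $\chi=0$ and $b^*=\infty$.

**Proposition 3.1.** Let $n\ge2$. For each $r>\chi$ there is a norm $\|\cdot\|_*$ such that $\|FH\xi\|_*\le r\|\xi\|_*$ whenever $0\le H\le\Gamma^{-1}$. Moreover, $\chi\ge\rho(F)$, with equality if $F$ is normal.

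*Proof.* Let $\xi_{k+1}=FH_k\xi_k$ with $0\le H_k\le\Gamma^{-1}$. Write $H_k\xi_k=s_ku_k$ with $s_k\ge0$ and $u_k^\top\Gamma u_k=1$. Since $H_k\Gamma H_k\le H_k$, we have $s_k^2\le s_ku_k^\top\xi_k$. Therefore
$$\|\xi_{p+1}\|\le C\|\xi_1\|\prod_{k=1}^{p-1}|u_{k+1}^\top Fu_k|.$$
Take $u_{p+1}$ along a bisector of the smaller angle between the lines through $Fu_p$ and $F^\top u_1$. As $F$ is invertible, $|u_{p+1}^\top Fu_p|\ge c$ and $|u_1^\top Fu_{p+1}|\ge c$. This closes a cycle, so $\|\xi_{p+1}\|\le C\chi^p\|\xi_1\|$. Following [10], take
$$\|\xi\|_*=\sup r^{-p}\|FH_p\cdots FH_1\xi\|,$$
where the supremum is over $p\ge0$ and all such $H_k$.

The identity $F\Sigma\Gamma=\Sigma F$ shows that $F\Gamma^{-1}$ is similar to $F$. Hence $\rho(F)\le\chi$. If $F$ is normal, then $\Gamma=I$ and $\chi\le\|F\|=\rho(F)$. ∎

Consequently $\varkappa=|\lambda_1\lambda_2|$ in each of the following cases:

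- $n=2$;
- $|\lambda_1|=|\lambda_2|$;
- $Q^{-1/2}AQ^{1/2}$ is normal, which includes time-reversible models ($AQ=QA^\top$).

In general $b^*$ is not a function of the eigenvalues. For $F=\left[\begin{smallmatrix}\epsilon&1\\0&\epsilon\end{smallmatrix}\right]$ and $\epsilon\to0$, we have $\Gamma\to\mathrm{diag}(1/2,2)$. Cycles of length one then give $\chi\ge1/2-o(1)$, although $\rho(F)\to0$.

The next result describes the robust prediction when the first mode is poorly known. It does not need **A2**, and it is proved in the Appendix. Put
$$H=(X+F^\top F)^{-1},\qquad h(X)=(FX^{-1}F^\top+I)^{-1}=I-FHF^\top.$$

**Proposition 3.2.** Let $0<\Omega\le\overline mI$, and let primes refer to $\mathcal P(\Omega)$. Then $\omega'\le\omega/(a^2+\omega)$ and
$$X'=h(X)+O(\sqrt\omega),\qquad\xi'=a^{-1}FH\xi+O(\omega).\tag{7}$$
If also $\Omega\ge\underline mJ$ with $\underline m>0$, then $\sigma\ge c\omega$ and $\sigma'\ge c\omega$. Moreover, as $\omega\to0$,
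$$\sigma'=\frac{\sigma}{\bar\lambda a^2}+o(\omega),\qquad\omega'=\frac1{a^2}\Big[\frac\sigma{\bar\lambda}+\xi^\top(X^{-1}-H)\xi\Big]+o(\omega).\tag{8}$$
All estimates are uniform over these matrices.

## IV. Scalability analysis

We first show that below the threshold $\xi/\omega$ stays bounded, however small $\omega$ becomes.

**Proposition 4.1.** Assume **A1**–**A3** and $\bar\lambda|a|\chi<1$. There is $\delta_0>0$, depending only on $(A,Q,b)$, with the following property. For $\delta\le\delta_0$, every predicted, corrected and input matrix satisfies
$$\Omega\ge\underline mJ,\qquad\|\xi\|\le C\omega,$$
where $\underline m>0$ and $C$ do not depend on the network, the time or the realization.

*Proof.* There is nothing to prove for $n=1$. Otherwise, fix $r>\chi$ and $\epsilon\in(0,1)$ with $(1+3\epsilon)\bar\lambda|a|r<1$. Let $\nu=1/\|\Sigma\|\in(0,1)$. Since $\rho(F)^2\le|a|\chi$, we can choose $\delta_0\le\nu\epsilon/4$ with $(1+\delta_0)\bar\lambda\rho(F)^2<1$.

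*Step 1.* Choose $\bar P\ge(\Psi_0^{-1})_{zz}$ with $\bar\lambda\big((1+\delta_0)F\bar PF^\top+I\big)\le\bar P$. By (2) and induction, predicted and corrected matrices are at least $\mathrm{diag}(0,\bar P^{-1})$. Inputs are at least $1/(1+\delta_0)$ times this matrix. This gives $\underline m$, which we take to be at most $1$.

*Step 2.* Let $E(\Omega)$ be the least $E\ge1$ such that $X^{-1}\le E\Sigma$. This function is convex and nonincreasing, and $E\le1/\underline m$ along the algorithm. Since
$$h(X)^{-1}\le E\Sigma-(E-1)I\le\big((1-\nu)E+\nu\big)\Sigma,$$
(7) gives $E'\le(1-\nu)E+\nu+o(1)$ as $\omega\to0$.

Let $c_1\le1$ be such that $\omega'\ge c_1\omega$. Choose $\eta\in(0,1]$ with $(1-\nu)(1+\delta_0)^2\le c_1^\eta$. We claim that, for $\omega_0$ small enough, all predicted and corrected matrices satisfy
$$E\le1+\epsilon+(\omega/\omega_0)^\eta/\underline m.\tag{9}$$
This is automatic when $\omega\ge\omega_0$, so it holds for the prior if $\omega_0$ is small. Correction preserves it, and it defines a convex set. Every input is at least $1/(1+\delta)$ times a convex combination of predicted and corrected matrices. Hence inputs satisfy
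$$E\le(1+\delta)(1+\epsilon)+(1+\delta)^2(\omega/\omega_0)^\eta/\underline m.\tag{10}$$
For the prediction we may assume $\omega'<\omega_0$, and so $\omega<\omega_0/c_1$. Then
$$E'\le1+\epsilon-\nu\epsilon/2+o(1)+(\omega'/\omega_0)^\eta/\underline m,$$
where $o(1)\le\nu\epsilon/2$ for small $\omega_0$. This proves (9). By (10), inputs with small $\omega$ have $E\le1+3\epsilon$, and thus $H\le(1+3\epsilon)\Gamma^{-1}$.

*Step 3.* By Propositions 3.1 and 3.2, there are $q<1$ and $\omega_1>0$ such that inputs with $\omega\le\omega_1$ satisfy
$$\|\xi'\|_*/\sigma'\le q\|\xi\|_*/\sigma+C.$$
For $\omega>\omega_1$ the left side is bounded, because $\sigma'\ge c\omega_1$. So for large $k$ the prediction preserves the inequality $\|\xi\|_*\le k\sigma$. Fusion preserves it because $\sigma$ is concave and homogeneous.

A correction with $S^i_{11}=0$ leaves $\xi$ unchanged and does not decrease $\sigma$. A correction with $S^i_{11}>0$ gives $\sigma\ge cS^i_{11}$, which is bounded below because there are finitely many types. Thus a sufficiently large $k$ works for the prior and for all steps. ∎

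**Proposition 4.2.** If $\Omega\ge\underline mJ$, then $A^\top\mathcal P(\Omega)A\le r_0^2\Omega$ for a constant $r_0<1$.

*Proof.* Use the original coordinates. Let $P=(\Omega^+)^{-1}$, and let $g_1$ be a unit eigenvector for $p_1$. The quadratic form of $P$ is bounded on a fixed hyperplane, so $p_2\le C$ by the Courant-Fischer theorem. Hence
$$\mathcal P(\Omega)^{-1}-A\Omega^{-1}A^\top\ge Q+(\mu_1-1)p_1g_1g_1^\top\ge cP\ge cA\Omega^{-1}A^\top.$$
Take $r_0^2=1/(1+c)$. ∎

**Theorem 4.1.** Assume **A1** and **A2**. For all $\alpha$ and $\beta$, the filter is scalable in each of the following cases:

1. $(1+\delta)\bar\lambda\rho(A)^2<1$;
2. **A3** holds, $\bar\lambda|a|\chi<1$ and $\delta\le\delta_0$.

*Proof.* In case 1, choose $\bar P\ge\Psi_0^{-1}$ with $\bar\lambda((1+\delta)A\bar PA^\top+Q)\le\bar P$. By induction, all matrices are at least $\bar P^{-1}/(1+\delta)$. Then $Q\ge cA\Omega^{-1}A^\top$, so the conclusion of Proposition 4.2 holds. In case 2 it holds by Proposition 4.1.

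For any pair with error $e$ and information matrix $\Omega$, let $V=\|e\|_\Omega$. The three operations act on $V$ as follows.

- Correction gives $\Omega e=\Psi e^--(C^i)^\top(D^i)^{-\top}v^i$, where $e^-$ is the prediction error. It increases $V$ by at most $\|v^i\|$.
- The fused error minimizes a weighted sum of squared distances to the errors being fused. So its $V^2$ is at most the average of theirs.
- Prediction gives $V'\le r_0V+\|w\|$.

Fix $i$ and $t$. Let $\mathcal B_k$ be the set of nodes from which $i$ is reachable in at most $k$ hops, so that $|\mathcal B_k|\le(1+\Delta)^k$. For $s\le t$, let $U_s$ be the largest $V$ among the predicted pairs at time $s$ of the nodes in $\mathcal B_{t-s}$. Put $\zeta_s=\|w_s\|+\max_{j\in\mathcal B_{t-s}}\|v^j_s\|$. Along every realization,
$$U_{s+1}\le r_0U_s+\zeta_s.\tag{11}$$
The Donsker-Varadhan inequality [11] gives $\mathbb E[Z]\le b+\log\mathbb E_0[e^Z]$ for any nonnegative function $Z$ of $(w_s,v_s)$, where $\mathbb E_0$ is the nominal expectation. Take $Z=\frac14\max_{j\in\mathcal B_{t-s}}(\|w_s\|^2+\|v^j_s\|^2)$. Then $\mathbb E_0[e^Z]\le C|\mathcal B_{t-s}|$, so
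$$\mathbb E[\zeta_s^2]\le C(1+t-s)\log(2+\Delta).\tag{12}$$
In case 1 we have $\|e^i_t\|\le C(U_t+\zeta_t)$. So (4) follows from (11), (12) and Minkowski's inequality.

In case 2, $V$ controls only $e_z$, through $\|e_z\|\le V/\sqrt{\underline m}$. Introduce
$$\varphi=(\Omega e)_1/\omega=e_1+\xi^\top e_z/\omega.$$
Fusion replaces $\varphi$ by a convex combination of the values being fused. Correction leaves $\varphi$ unchanged if $S^i_{11}=0$, and otherwise increases $|\varphi|$ by at most $\|v^i\|/\sqrt{S^i_{11}}$. Since $\xi/\omega$ is bounded, (5) shows that prediction gives $|\varphi'|\le|a||\varphi|+C(V+\|w\|)$.

Define $\Phi_s$ from $|\varphi|$ as $U_s$ was defined from $V$. Then $\Phi_{s+1}\le|a|\Phi_s+C(U_s+\zeta_s)$. For small $\epsilon>0$, the sum $Y_s=U_s+\epsilon\Phi_s$ therefore satisfies $Y_{s+1}\le r_1Y_s+C\zeta_s$ with $r_1<1$. Finally $\|e^i_t\|\le C(Y_t+\zeta_t)$, and we conclude as before. ∎

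## V. Loss of scalability

A large ratio $\|\xi\|/\omega$ amplifies the current measurement noise.

**Proposition 5.1.** Let $S^i\ge sJ$ with $s>0$, and let $\xi,\omega$ refer to $\Omega^i_t$. Under the nominal model,
$$\mathbb E[\|e^i_t\|^2]\ge c\,\mathbb E[\|\xi\|^2/\omega^2].$$
If $\|\xi\|\ge k\omega$ along every realization, then $\mathbb E[\|e^i_t\|^2]\ge ck^2$ under every admissible model.

*Proof.* The first entry of $e^i_t$ is an $\mathcal F_t$-measurable term minus $l^\top v^i_t$. Here $l=(D^i)^{-1}C^i(\Omega^i_t)^{-1}\iota$ is also $\mathcal F_t$-measurable. Since $(\Omega^i_t)^{-1}\iota=(1,-X^{-1}\xi)/\sigma$,
$$\|l\|^2\ge s\|X^{-1}\xi\|^2/\sigma^2\ge s\|\xi\|^2/(\overline m\,\omega)^2.$$
This proves the first claim.

For the second, let $\varsigma$ be the conditional variance of $l^\top v^i_t/\|l\|$. Data processing and the maximum entropy property of the Gaussian law give $\varsigma-1-\log\varsigma\le2\mathsf D_t$. Thus $\varsigma\ge e^{-1-2\mathsf D_t}$, and Jensen's inequality gives $\mathbb E[\varsigma]\ge e^{-1-2b}$. ∎

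**Theorem 5.1.** Assume **A1**–**A3** and $b>b^*$. For any $\alpha,\beta,\delta$ there are a prior, finitely many types, and a sequence of networks with $N\to\infty$ such that, under the nominal model,
$$\max_i\limsup_{t\to\infty}\mathbb E[\|e^i_t\|^2]\ge c\,e^{cN}.$$
The networks are strongly connected and collectively observable, and their in-degrees are bounded.

*Proof.* We have $n\ge2$, $\bar\lambda a^2>1$ and $\bar\lambda|a|\chi>1$. Choose a cycle $(u_k)$ in (6), extended periodically, and a number $\vartheta>1$ such that
$$g:=\bar\lambda|a|\bar\chi/\vartheta^2>1.$$
Here $\bar\chi$ is the geometric mean over one period of $\chi_k=|u_{k+1}^\top Fu_k|$. Let $\Pi_k$ be the orthogonal projector onto $u_k^\perp$.

*The network.* It has three parts.

- There is a chain $0\to1\to\dots\to d$. Nodes $1,\dots,d$ have $S=MJ$. Node $0$ has $S=MJ+zz^\top>0$, with $z=(\epsilon_0,u_1)$.
- There are $L+T$ layers of $\ell$ nodes each. Node $d$ feeds all of layer $1$, and every node of a layer feeds all of the next layer. The first $L$ layers have $S=MJ$. The last $T$ layers have no sensors.
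- For $k=1,\dots,d$, a helper node with $S=\mathrm{diag}(0,M'\Pi_k)$ feeds chain node $k$. Every node of the last layer feeds all helpers and all chain nodes.

The prior is $\Psi_0=\mathrm{diag}(\epsilon_0^2,I)$. Chain nodes $k\ge1$ have fusion weight $\pi=1/(\ell+3)$.

The parameters are chosen in the following order: a small $\epsilon$; $M>\max\{1/\epsilon,1+\beta\}$; $T$; $\ell$ with $\pi M\le\epsilon$ and $\ell\ge4/a^2$; a large $M'$; a small $\omega_*$; and a small $\epsilon_0$. Only $L$ will depend on $d$. Constants implicit in $O(\cdot)$ below depend only on $A,Q,b$ and the cycle.

Since $\bar\Psi^i_t\le I$ and $M>1+\beta$, nodes with $S\ge MJ$ always transmit. Their corrected matrices have $\|\xi\|^2=O(\omega)$ and $X\ge MI$, so
$$\omega-\sigma=O(\epsilon)\,\omega.\tag{13}$$

*Step 1: the entries $\omega$ are small.* Let $\omega^i_t$ refer to $\Omega^i_t$. By concavity, (13) also holds for fused matrices in the first $L$ layers. By (8), there is $g_0>1$ such that these nodes satisfy $\omega^i_{t+1}\le\omega^{i,F}_t/g_0$ whenever $\omega^{i,F}_t\le\omega_*$. At every node, (3) and Proposition 3.2 give
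$$\omega^i_{t+1}\le a^{-2}\pi_i\Big(\omega^i_t+\sum_{j\in\mathcal N_i}\omega^j_t\Big)+S^i_{11},\tag{14}$$
and $a^{-2}\pi_i\le1/4$ outside layer $1$.

Put $\Lambda=4/a^2$, and require $\Lambda^{T+2}\epsilon_0^2\le\omega_*$ and $g_0^L\ge\Lambda^{T+2}$. Induction on $t$ then gives the following bounds on $\omega^i_t/\epsilon_0^2$:

- $\max\{1,\Lambda^{T+2}g_0^{-j}\}$ in layer $j\le L$;
- $\Lambda^j$ in layer $L+j$;
- $\Lambda^{T+1}$ at the helpers;
- $\Lambda^{T+2}$ on the chain.

So $\omega\le\omega_*$ for all corrected and fused matrices. A second induction gives $\omega^i_t\le\omega_*g_0^{-\min\{t,j\}}$ in layer $j\le L$. Put $\eta^2=2\omega_*\Lambda^{T+1}g_0^{-L}$. By (14) and (3), for large $t$ the matrices $\tilde\Omega$ supplied by the last layer and by the helpers satisfy
$$\omega\le\eta^2,\qquad\|\xi\|\le\eta.\tag{15}$$
The bound on $\xi$ uses that predicted matrices are at most $I$ and that these nodes have $S\iota=0$.

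*Step 2: the last layer is nearly uninformed.* Let $X_0=(M+1)I$ and $X_j=h(X_{j-1})+\epsilon_1I$, with $\epsilon_1$ small. This sequence is decreasing. Since $h^j(X_0)\to\Sigma^{-1}$, we can choose $T$ and then $\epsilon_1$ so that $X_T\le(1+\epsilon)\Sigma^{-1}$. For small $\omega_*$, (3), (7) and the monotonicity of $h$ give $X\le X_{\min\{t,j\}}$ in layer $L+j$.

Now consider the fused matrix at chain node $k\ge1$, for $t\ge T$. Since $\pi M\le\epsilon$ and $\Pi_ku_k=0$,
$$u_k^\top(X+F^\top F)u_k\le1+O(\epsilon).$$
Moreover, $X\ge\pi M'\Pi_k/\kappa$, and $Xu_k$ is bounded independently of $M'$. Block inversion therefore gives $\|H-\tau u_ku_k^\top\|\le\epsilon$ for large $M'$, where $\tau=1/\big(u_k^\top(X+F^\top F)u_k\big)$ satisfies $1-O(\epsilon)\le\tau=O(1)$. By (7),
$$\xi^k_{t+1}=a^{-1}\tau_tFu_ku_k^\top\xi^{k,F}_t+r_t,\qquad\|r_t\|\le O(\epsilon)\|\xi^{k,F}_t\|+C'\omega^{k,F}_t,\tag{16}$$
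where $C'$ does not depend on $\epsilon_0$, $d$ or $L$.

*Step 3: growth along the chain.* Write $[Y]=\limsup_t\mathbb E\|Y_t\|$, which is a shift-invariant seminorm. Put $Z_k=[\xi^k]$ and $P_k=[u_{k+1}^\top\xi^k]$. Let $W_k$ be the limit superior of the supremum of $\omega^k_t$ over realizations. Define
$$\hat W_k=2\epsilon_0^2\Big(\frac{\vartheta\pi}{\bar\lambda a^2}\Big)^k,\qquad\hat P_k=\frac{\epsilon_0\|u_1\|^2}2\prod_{j=1}^k\frac{\pi\chi_j}{\vartheta|a|}.$$
Then $\hat P_k/\hat W_k\ge cg^k/\epsilon_0$. Choose $\epsilon_0$ so that $C'\hat W_k\le\epsilon\hat P_k$ for all $k$. Choose $L$ so that $\eta\le\epsilon\pi\min\{\hat W_k,\hat P_k\}$ for all $k\le d$. It suffices to take $L\le Cd$.

Let $C_0=1+\max\{1/\|u_1\|,\max_k\|Fu_k\|/\chi_k\}$. We prove by induction that
$$W_k\le\hat W_k,\qquad P_k\ge\hat P_k,\qquad Z_k\le C_0P_k.\tag{17}$$

At node $0$, (14) gives $W_0\le2\epsilon_0^2$. By (7) and (15), $[\xi^0-\epsilon_0u_1]=O(\epsilon)(Z_0+\epsilon_0)$. Hence (17) holds for $k=0$.

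Assume (17) for $k-1$. By (13), (15) and the superadditivity of $\sigma$, the fused matrix at node $k$ satisfies, for large $t$,
$$\omega-\sigma\le O(\epsilon)\pi(\omega^{k-1}_t+\omega^k_t)+\eta^2.$$
Thus (8) gives
$$W_k\le\frac{1+O(\epsilon)}{\bar\lambda a^2}\,\pi(W_{k-1}+W_k)+O(\eta^2),$$
and so $W_k\le\hat W_k$ for small $\epsilon$. It follows that $C'[\omega^{k,F}]=O(\epsilon)\pi\hat P_{k-1}$.

By (15), $[\xi^{k,F}-\pi\xi^{k-1}]\le\pi Z_k+\eta$. Substituting this in (16) gives $Z_k=O(\pi)P_{k-1}$. Consequently both $[\xi^{k,F}-\pi\xi^{k-1}]$ and $[r]$ are $O(\epsilon)\pi P_{k-1}$. Applying (16) again, we obtain
$$P_k\ge(1-O(\epsilon))\frac{\pi\chi_k}{|a|}P_{k-1},\qquad Z_k\le\Big(\frac{\|Fu_k\|}{\chi_k}+O(\epsilon)\Big)P_k.$$
For small $\epsilon$ this proves (17).

Proposition 5.1 at node $d$ now yields
$$\limsup_t\mathbb E[\|e^d_t\|^2]\ge c(\hat P_d/\hat W_d)^2\ge cg^{2d}.$$
Since $N\le Cd$, the theorem follows. ∎

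Theorems 4.1 and 5.1 together settle the problem of Section II under **A1**–**A3**, apart from the boundary case.

**Corollary 5.1.** Assume **A1**–**A3**. If $b<b^*$, the filter is scalable for all $\alpha,\beta$ and all sufficiently small $\delta$. If $b>b^*$, it is not scalable for any $\alpha,\beta,\delta$.

The contraction in Step 1 used only $\bar\lambda a^2>1$. Consider any network in which one node has the type of node $0$ and all others have $S=MJ$. For small $\epsilon_0$, the same argument gives $\omega^i_t\le\omega_*g_0^{-\min\{t,d_i\}}$, where $d_i$ is the distance from that node to $i$. So when $\bar\lambda|a|\chi<1<\bar\lambda a^2$ and $\delta\le\delta_0$, the reported covariance grows exponentially while the actual error obeys (4).

The network in Theorem 5.1 is built to match the constant $\chi$. For planar models with positive eigenvalues no special network is needed.

**Theorem 5.2.** Let $n=2$, and let $A$ have eigenvalues $0<a_2\le a\le1$ with $\bar\lambda aa_2>1$. For any $\alpha,\beta,\delta$ there are a prior, a constant $g>1$ and two types, called ordinary and anchor, with the following property. An anchor observes the whole state. On every network built from these two types and under every admissible model,
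$$\mathbb E[\|e^i_t\|^2]\ge c\,g^{2\min\{t,d_i\}},$$
where $d_i$ is the distance from the nearest anchor to node $i$.

*Proof.* Here $h(x)=x/(x+a_2^2)$. Choose $\bar x$ with $1<\bar x+a_2^2<\bar\lambda aa_2$, and put $s=(\bar x-h(\bar x))/4>0$. Ordinary nodes have $S=sJ$. Anchors have $S=sJ+szz^\top$ with $z=(1/k_0,1)$, and the prior $\Psi_0$ is this same matrix. By (3), every input satisfies $\Omega\ge sJ/\kappa$.

Consider an input with $X\le\bar x$ and $K:=\xi/\omega\ge k_0$. Then $\omega\le\bar x/k_0^2$, and $\tau:=\sigma/\omega\ge s/(\kappa\bar x)$. As $k_0\to\infty$, Proposition 3.2 gives $X'\le h(\bar x)+o(1)$, $K'>0$ and
$$\frac K{K'}=\tau\,\frac{X+a_2^2}{\bar\lambda aa_2}+(1-\tau)\frac{a_2}a+o(1).\tag{18}$$
So for large $k_0$ we have $X'\le\bar x-2s$ and $K'\ge gK$, with a constant $g>1$.

Correction adds at most $2s$ to $X$, so the bound $X\le\bar x$ is maintained. Each inequality $\xi\ge k\omega$ is preserved by fusion and by ordinary corrections. Anchor corrections preserve it for $k=k_0$. Since $d_j\ge d_i-1$ for $j\in\mathcal N_i$, induction on $t$ shows that $\Omega^i_t$ and $\bar\Psi^i_t$ have $K\ge k_0g^{\min\{t,d_i\}}$. Proposition 5.1 concludes the proof. ∎

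For example, $A=\mathrm{diag}(0.9,0.8)$ has $b^*\approx0.030$ for every $Q$. The reported covariance can explode once $b$ exceeds approximately $0.012$.

## VI. A robust strategy with capped local tolerances

The loss of scalability comes from an inflation proportional to the uncertainty already present. We can limit it locally. Fix $\bar c\ge0$. In both prediction steps, in the original coordinates, replace the solution $\theta$ of (1) by
$$\min\Big\{\theta,\ \frac{\bar c}{p_1(p_1+\bar c)}\Big\}.\tag{19}$$
This amounts to using a local tolerance of at most $b$, and it requires no additional messages.

**Proposition 6.1.** Assume **A1** and $(1+\delta)\rho(A)^2<1$. For every $b$, $\bar c$, $\alpha$ and $\beta$, the filter with (19) is scalable.

*Proof.* The cap gives $p_k/(1-\theta p_k)\le p_k+\bar c$ for every $k$. Hence the predicted covariance lies between $(\Omega^+)^{-1}$ and $(\Omega^+)^{-1}+\bar cI$. Choose $\bar P\ge\Psi_0^{-1}$ with $(1+\delta)A\bar PA^\top+Q+\bar cI\le\bar P$. The proof of case 1 of Theorem 4.1 then applies unchanged. ∎

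The cap is inactive whenever $(\bar\lambda-1)p_1\le\bar c$, so the filter of [6] is modified only where the uncertainty is large. The choice $\bar c=0$ gives the standard filter of [3]. Thus, on the networks of Theorem 5.2 with $(1+\delta)a^2<1$, the standard filter obeys (4) under every admissible model. The robust filter has exponentially large error far from the anchors under each of those same models.

## VII. A tracking example

Consider one axis of the motion model used in [6]. The state consists of position and velocity, with
$$A=\begin{bmatrix}1&T_s\\0&1\end{bmatrix},\qquad T_s>0,\qquad Q=qI.$$
Every node measures the velocity with noise variance $R$. Some nodes, the anchors, also measure the position with independent noise of a fixed variance. The prior is any diagonal positive definite matrix.

**Proposition 7.1.** Let $q/R<(\bar\lambda-1)^2/\bar\lambda$. For any $\alpha,\beta,\delta$ there are $g>1$ and $j_0$ such that, on every network and under every admissible model,
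$$\mathbb E[\|e^i_t\|^2]\ge c\,g^{2\min\{t,d_i\}}\qquad\text{whenever }\min\{t,d_i\}\ge j_0.$$

*Proof.* Rescale the state and reverse the sign of the velocity. Then $Q=I$, $G$ is a multiple of $I$, the off-diagonal entry of $A$ is $-T_s$, and ordinary nodes have $S=sJ$ with $s=q/R$. By (3), all inputs satisfy $\Omega\ge sJ/\kappa$.

Let $K=\xi/\omega$ and $\tau=\sigma/\omega\ge c$. Direct computation shows that the corresponding ratio of $\Omega^+$ is $(K+T_s)/(1+\tau X)$. Subtracting $\theta G$ leaves $\xi$ unchanged, so
$$K'=\frac{K+T_s}{1+\tau X}\cdot\frac{\omega^+}{\omega'}.$$
Hence $K\ge0$ throughout, and $K'\ge T_s/(1+\overline m)$. By (20) in the Appendix, $\omega^+=\omega(1+\tau X)/(1+X)+o(\omega)$. Together with (8), this gives
$$K/K'\le\tau(1+X)/\bar\lambda+1-\tau+o(1)\qquad(\omega\to0).$$

Call $\min\{t,d_i\}$ the depth of the matrices $\Omega^i_t$ and $\bar\Psi^i_t$. Those of depth at least $j\ge1$ are computed from matrices of depth at least $j-1$, with no position measurement. Since $\omega'\le\omega/(1+\omega)$, they have $\omega\le1/j$. By (7), they also have $X\le x_j$, where
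$$x_j=\frac{x_{j-1}}{1+x_{j-1}}+s+O(j^{-1/2}).$$
This sequence converges to the positive root of $x^2/(1+x)=s$, which is smaller than $\bar\lambda-1$ by assumption. Beyond a fixed depth we therefore have $K'\ge gK$ with $g>1$. Induction on the depth and Proposition 5.1 give the claim. ∎

For the values $b=0.05$ and $q=10^{-3}$ used in [6], we have $\bar\lambda\approx1.516$, and the condition holds for all $R\ge0.006$. For any $b>0$ it holds once $R$ is large enough. By comparison, forwarding an anchor's measurement and extrapolating it over $d_i$ steps has mean-square error $O(d_i^4)$ under every admissible model, for $t\ge d_i\ge1$.

## VIII. Conclusion

We have determined how the tolerance affects the robust event-triggered filter as the network grows. For stable, invertible dynamics with a real dominant eigenvalue, an explicit critical tolerance separates two regimes. Below it, for a small discount, the error bound does not depend on the number of nodes. Above it, the error can be exponential in that number. A local cap on the risk sensitivity parameter removes this effect for stable dynamics and a small discount.

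Three cases remain open: $b=b^*$, large $\delta$ below the threshold, and state matrices whose dominant eigenvalues are all non-real. In the last case we have only the sufficient condition in case 1 of Theorem 4.1.

## Appendix

*Proof of Proposition 3.2.* Let $W=A^{-\top}\Omega A^{-1}$, so that $\Omega^+=I-(I+W)^{-1}$. Since $\|\xi\|^2\le\overline m\omega$, (5) gives
$$W_{11}=\omega/a^2,\qquad W_{z1}=a^{-1}F^{-\top}\xi+O(\omega),\qquad W_{zz}=F^{-\top}XF^{-1}+O(\sqrt\omega).$$
Put $Z=(I+W_{zz})^{-1}=FHF^\top+O(\sqrt\omega)$ and $y=W_{11}-W_{z1}^\top ZW_{z1}\in[0,\omega/a^2]$. Block inversion gives
$$\begin{aligned}
\omega^+&=\frac y{1+y}=\frac{\omega-\xi^\top H\xi}{a^2}+O(\omega^{3/2}),\\
\xi^+&=\frac{ZW_{z1}}{1+y}=a^{-1}FH\xi+O(\omega),\\
X^+&=I-Z+O(\omega).
\end{aligned}\tag{20}$$
In particular $\omega'\le\omega^+\le\omega/(a^2+\omega)$. Since $\mathcal P(\Omega)>0$, we have $\theta G_{11}<\omega^+$, so $\theta=O(\omega)$. This proves (7).

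Now assume $\Omega\ge\underline mJ$. Then
$$\frac\sigma\omega=\frac{\det(X-\xi\xi^\top/\omega)}{\det X}\ge(\underline m/\overline m)^{n-1}.$$
The $(1,1)$ entry of $\Omega^{-1}$ is $1/\sigma$, and its lower right block is bounded. Its remaining entries are therefore $O(\sigma^{-1/2})$. Since $A\iota=a\iota$,
$$(\Omega^+)^{-1}=\frac{a^2}\sigma\big(\iota\iota^\top+O(\sqrt\sigma)\big).$$
Together with (2), this gives $\sigma'\ge\sigma^+/\bar\lambda\ge c\omega$.

As $\omega\to0$, it also gives $p_1=(1+o(1))G_{11}a^2/\sigma$, and $p_k=o(p_1)$ for $k\ge2$. Since $\theta p_1<1$, we get $\mu_k\to1$ for $k\ge2$. Equation (1) then forces $\mu_1\to\bar\lambda$. Hence
$$\theta G_{11}=(1-1/\bar\lambda)\,\sigma/a^2+o(\omega).$$
Subtracting this from $\omega^+$ and using $\omega=\sigma+\xi^\top X^{-1}\xi$ yields the formula for $\omega'$ in (8).

Finally, (7) and the identity $HF^\top h(X)^{-1}FH=X^{-1}-H$ give
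$$(\xi')^\top(X')^{-1}\xi'=a^{-2}\xi^\top(X^{-1}-H)\xi+o(\omega).$$
The formula for $\sigma'$ follows. ∎

## References

[1] G. Battistelli and L. Chisci, "Kullback-Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[2] J. Qian, P. Duan, Z. Duan and L. Shi, "Harmonic-coupled Riccati equation and its applications in distributed filtering," arXiv:2211.11247.

[3] G. Battistelli, L. Chisci and D. Selvi, "A distributed Kalman filter with event-triggered communication and guaranteed stability," *Automatica*, vol. 93, pp. 75–82, 2018.

[4] B. C. Levy and R. Nikoukhah, "Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[5] M. Zorzi, "Distributed Kalman filtering under model uncertainty," arXiv:1907.06049.

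[6] D. Ghion and M. Zorzi, "Robust distributed Kalman filtering with event-triggered communication," arXiv:2209.04219.

[7] K. J. Åström and B. Wittenmark, *Adaptive Control*, 2nd ed., Addison-Wesley, 1995.

[8] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[9] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Systems Letters*, vol. 2, 2018.

[10] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indagationes Mathematicae*, vol. 22, 1960.

[11] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.
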